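# Noncompliance without exclusion restrictions: identification by a sign argument

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives a simpler proof of the main theorem of Sawada (2019), which uses a baseline proxy to identify the control outcome distribution of takers and nontakers in a randomized experiment. I consider the error of the identification formula in each of the two groups. Rank similarity gives the two errors the same sign, and randomization makes them sum to zero. Hence, both vanish. The proof allows any type of outcome, and the only property of the latent rank representation that it uses is monotonicity. I also show that the agreement of signs is necessary for the formula.

## 1 Introduction

In an experiment with noncompliance, an offer of treatment may change outcomes even for units that decline it. The offer is then an invalid instrument. To learn its effect on takers and nontakers separately, one needs the outcome distribution that each group would have had without the offer. Sawada (2019, Theorem 3.2) identified these distributions from a continuous baseline variable whose latent rank is similar to that of the control outcome.

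I propose a different proof of that theorem under the same assumptions. The original proof is a chain of eight equalities that translates an event about the outcome into an event about ranks, and then into an event about the proxy. It is not long, but the translations involve supports, mass points, and the inversion of a strictly increasing distribution function. In my proof, these translations are replaced by the observation that two numbers with the same sign and zero sum are both zero.

The closest earlier arguments belong to the changes-in-changes (CiC) literature begun by Athey and Imbens (2006). For example, Huber, Schelker, and Strittmatter (2019) and Ghanem, Hirshleifer, Kédagni, and Ortiz-Becerra (2024) obtained point identification from strictly increasing structural functions and continuous outcomes. Ghanem, Kédagni, and Mourifié (2023) derived bounds for arbitrary outcomes using Sklar's theorem and two generalized inverses. For Sawada's theorem itself, the simplest earlier argument I know is the one sketched alongside his Figure 1. I compare it with mine in Section 3.2.

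The ingredients of my proof have precedents. The fact that nested events of equal probability agree almost surely is familiar from monotone selection models (Imbens and Angrist, 1994; Vytlacil, 2002). Comparisons of thresholds under weak monotonicity underlie the discrete CiC bounds of Athey and Imbens (2006). More recently, Han and Xu (2025) linked the rank similarity of Chernozhukov and Hansen (2005) to the preservation of stochastic dominance. Hounyo (2026, Theorem 1) used an ordering of the two groups' cumulative probabilities to characterize the discrete data compatible with copula stability. My contribution is to notice that, under randomization, such an ordering and the law of total probability are enough to prove Sawada's theorem.

Section 2 defines the parameters. Section 3 states the assumptions and the theorem and compares the proofs, and Section 4 concludes. Appendix A contains the complete proofs, which rely on none of the cited results.

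## 2 Parameters of interest

Let $T\in\{0,1\}$ be the assignment. Under assignment $t$, a unit has treatment status $D(t)\in\{0,1\}$ and real outcome $Y(t)$. The data consist of $T$, $D=D(T)$, $Y=Y(T)$, a real baseline proxy $Y_b$, and baseline covariates $W$. The assignment may affect the outcome directly.

The parameters are the subgroup intention-to-treat effects
$$
E[Y(1)-Y(0)\mid T=1,D=d],
$$
which Sawada calls the ITTTA for $d=1$ and the ITTNA for $d=0$. Because $Y(1)$ is observed when $T=1$, it suffices to identify the distribution of $Y(0)$ given $\{W=w,T=1,D=d\}$.

## 3 Identification

### 3.1 Identification assumption

For a distribution function $F$, set $F(-\infty)=0$ and $F(\infty)=1$. Its quantile function is
$$
Q(u)=\inf\{z\in\mathbb R:F(z)\ge u\}\in[-\infty,\infty],\qquad u\in[0,1].
$$
This function is nondecreasing. Like the original proof, mine uses the elementary identity
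$$
F(Q(\tau))=\tau\quad\text{for continuous }F\text{ and }\tau\in[0,1]. \tag{1}
$$
It holds because $F<\tau$ to the left of $Q(\tau)$ and $F\ge\tau$ to the right. In particular, $Q(\tau)=-\infty$ forces $\tau=0$, and $Q(\tau)=\infty$ forces $\tau=1$.

The following definition and assumptions are Sawada's, with his numbering.

**Assumption 3.1.** Each unit has uniquely defined potential treatments and potential outcomes, which may depend on its community.

**Assumption 3.2.** For $t\in\{0,1\}$, $(Y(t),D(t))\perp T\mid W$ and $(Y_b,D(t))\perp T\mid W$.

**Definition 3.1.** A latent rank of a random variable $X$ is a family of variables $U_w\sim U[0,1]$ such that $X=Q_{X|W}(U_W|W)$.

**Assumption 3.3.** For each $w$ in the support $\mathcal W$ of $W$, the function $F_{Y_b|W}(\cdot|w)$ is continuous and strictly increasing.

**Assumption 3.4 (rank similarity).** For each $w$ and $d$, the latent ranks $U_{0,w}$ of $Y(0)$ and $U_{b,w}$ of $Y_b$ have the same distribution given $\{W=w,T=1,D=d\}$.

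**Assumption 3.5.** The covariates have support $\mathcal W$ in both assignment groups.

As in the original, the conditional distributions given $\{W=w,T=t\}$ are taken to be defined at every $w$ in this common support, and the assumptions are read at each $w$. If they hold for almost every $w$, then so does the conclusion. Further conditioning on $D=d$ is understood to require $P(D=d\mid W=w,T=1)>0$.

### 3.2 Identification result

**Theorem 3.1 (Sawada, 2019, Theorem 3.2).** *Under Assumptions 3.1–3.5, let $\tau_{y,w}=F_{Y(0)|W,T}(y|w,0)$. Then*
$$
F_{Y(0)|W,T,D}(y|w,1,d)=F_{Y_b|W,T,D}\big(Q_{Y_b|W,T}(\tau_{y,w}|w,1)\,\big|\,w,1,d\big) \tag{2}
$$
*for all $d\in\{0,1\}$, $w\in\mathcal W$, and $y\in\mathbb R$.*

*Proof.* The proof is in Appendix A. ∎

The original statement takes $y$ in the conditional support of $Y(0)$, and this restriction is not needed here. The right-hand side of (2) is observed because $Y=Y(0)$ when $T=0$.

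To see the idea, regard $Y(0)\le y$ and $Y_b\le x$ as two rules for selecting units of low rank. One rule is at least as strict as the other. By rank similarity, the stricter rule selects no more takers and no more nontakers than the other rule does. The quantile in (2) is a value of $x$ at which the two rules select the same total share. Therefore, they select the same share of each group.

**Remark 1 (comparison with the original proof).** Fix $w$, and write $F_0,Q_0$ and $F_b,Q_b$ for the distribution and quantile functions of $Y(0)$ and $Y_b$ given $W=w$. Besides applying rank similarity and the randomization of $Y(0)$, Sawada's proof takes five steps:

1. It replaces $\{Y(0)\le y\}$ with $\{F_0(Y(0))\le F_0(y)\}$, using a comparison of conditional supports.
2. It replaces $F_0(Y(0))$ with $U_{0,w}$ in that event, which needs care because they differ at mass points.
3. It replaces $U_{b,w}$ with $F_b(Y_b)$.
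4. It inverts $F_b$, using strict monotonicity.
5. It replaces $Q_b$ with the quantile function of the assigned group, using $Y_b\perp T\mid W$.

The sign argument takes none of these steps.

**Remark 2 (comparison with the graphical argument).** Sawada's Figure 1 suggests a shortcut through steps 1–4. It can be made rigorous with the equivalence $Q(u)\le z\iff u\le F(z)$, which is proved from right-continuity. One then computes the two rank cutoffs, $F_0(y)$ and $F_b(x)$, and shows that they are equal using step 5 and (1). The sign argument needs neither this equivalence nor the values of the cutoffs. In fact, it does not need the cutoffs to be equal, as Example 3.1 shows.

### 3.3 Identification with weaker restrictions

Fix $w$, and let $P_w$ denote probability given $\{W=w,T=1\}$. For $y\in\mathbb R$ and $x\in[-\infty,\infty]$, define
$$
\Delta_d(y,x)=P_w(Y(0)\le y,\,D=d)-P_w(Y_b\le x,\,D=d).
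$$
The proof uses rank similarity only to obtain the sign condition
$$
\Delta_0(y,x)\,\Delta_1(y,x)\ge0\quad\text{for all }y,x. \tag{3}
$$
This condition makes no reference to latent ranks, and it cannot be weakened.

**Corollary 3.2.** *Under Assumptions 3.1, 3.2, 3.3, and 3.5, formula (2) holds at $w$ for all $y$ and $d$ if and only if (3) holds at $w$.*

*Proof.* The proof is in Appendix A. ∎

Likewise, Assumptions 3.2 and 3.3 enter only through $Y(0)\perp T\mid W$ and the continuity of $F_{Y_b|W,T}(\cdot|w,1)$. Thus, the proxy may have gaps in its support and may be unbalanced across the assignment groups.

**Example 3.1.** Omit the covariates, let $U\sim U[0,1]$, and set
$$
Y_b=U,\qquad Y(0)=1\{U>1/2\},\qquad T=1\{U\notin(1/4,3/4)\}.
$$
The variable $U$ is a latent rank of both $Y_b$ and $Y(0)$, so rank similarity holds for any $D$. The outcome $Y(0)$ is independent of $T$, while $Y_b$ is not. At $y=0$, we have $\tau=1/2$ and $x=Q_{Y_b|T}(1/2|1)=1/4$. The rank cutoffs are $F_0(y)=1/2$ and $F_b(x)=1/4$, so an argument that equates them is unavailable. Nevertheless, the proxy is continuously distributed given $T=1$, so the sign argument applies and (2) holds.

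## 4 Conclusions

This note proved Sawada's identification theorem from two facts about the errors of his formula: they sum to zero, and they share a sign. Continuous, discrete, and mixed outcomes need no separate treatment. The proof also shows that strict monotonicity of the proxy distribution and balance of the proxy are dispensable, whereas the agreement of signs is necessary.

## Appendix A. Proofs for the results in Section 3

**Proof of Theorem 3.1.** Fix $w$ and $y$, and let $P_w$ be probability given $\{W=w,T=1\}$. Put $\tau=\tau_{y,w}$, $x=Q_{Y_b|W,T}(\tau|w,1)$, and
$$
\Delta_d=P_w(Y(0)\le y,\,D=d)-P_w(Y_b\le x,\,D=d).
$$

*The errors sum to zero.* Assumption 3.2 gives $P_w(Y(0)\le y)=\tau$. The proxy is continuously distributed under $P_w$ by Assumptions 3.2 and 3.3, so (1) gives $P_w(Y_b\le x)=\tau$. Thus, $\Delta_0+\Delta_1=0$.

*The errors share a sign.* Since quantile functions are nondecreasing,
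$$
I=\{u:Q_{Y(0)|W}(u|w)\le y\}\quad\text{and}\quad J=\{u:Q_{Y_b|W}(u|w)\le x\}
$$
are initial segments of $[0,1]$, so one contains the other. Definition 3.1 and then Assumption 3.4 give
$$
\begin{aligned}
\Delta_d&=P_w(U_{0,w}\in I,\,D=d)-P_w(U_{b,w}\in J,\,D=d)\\
&=P_w(U_{b,w}\in I,\,D=d)-P_w(U_{b,w}\in J,\,D=d).
\end{aligned}
$$
This is nonnegative for both $d$ if $J\subseteq I$, and nonpositive for both $d$ if $I\subseteq J$.

Therefore, $\Delta_0=\Delta_1=0$, and dividing by $P_w(D=d)$ gives (2). ∎

**Proof of Corollary 3.2.** Fix $y$, and let $x^*=Q_{Y_b|W,T}(\tau_{y,w}|w,1)$. The first step above does not use Assumption 3.4, so $\Delta_0(y,x^*)+\Delta_1(y,x^*)=0$. Under (3), both terms vanish, which is (2).

Conversely, (2) gives $\Delta_d(y,x^*)=0$ for both $d$, trivially so if $P_w(D=d)=0$. Hence, for every $x$,
$$
\Delta_d(y,x)=P_w(Y_b\le x^*,\,D=d)-P_w(Y_b\le x,\,D=d).
$$
This is nonnegative for both $d$ if $x\le x^*$, and nonpositive for both $d$ otherwise. ∎

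## References

Athey, S. and G. W. Imbens (2006). Identification and inference in nonlinear difference-in-differences models. *Econometrica* 74(2), 431–497.

Chernozhukov, V. and C. Hansen (2005). An IV model of quantile treatment effects. *Econometrica* 73(1), 245–261.

Ghanem, D., S. Hirshleifer, D. Kédagni, and K. Ortiz-Becerra (2024). Correcting attrition bias using changes-in-changes. arXiv:2203.12740.

Ghanem, D., D. Kédagni, and I. Mourifié (2023). Evaluating the impact of regulatory policies on social welfare in difference-in-difference settings. arXiv:2306.04494.

Han, S. and H. Xu (2025). On quantile treatment effects, rank similarity, and variation of instrumental variables. arXiv:2510.16681.

Hounyo, U. (2026). Identification contacts: Inference on policy effects with discrete outcomes. arXiv:2612.43979.

Huber, M., M. Schelker, and A. Strittmatter (2019). Direct and indirect effects based on changes-in-changes. arXiv:1909.04981.

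Imbens, G. W. and J. D. Angrist (1994). Identification and estimation of local average treatment effects. *Econometrica* 62(2), 467–475.

Sawada, M. (2019). Noncompliance in randomized control trials without exclusion restrictions. arXiv:1910.03204. Numbering follows the version of June 2021.

Vytlacil, E. (2002). Independence, monotonicity, and latent index models: An equivalence result. *Econometrica* 70(1), 331–341.
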